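# A Short Proof of Sample-Efficient Transfer from an Abstract Simulator

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit reinforcement learning in a rich-observation environment whose latent dynamics are a perturbation of a known deterministic simulator. Liu, Misra, Dudík and Schapire introduced the algorithm TASID for this setting. Their main theorem states that it matches a robust policy to within $\epsilon$, with probability at least $1-\delta$, after
$$O\!\left(\frac{H^3|\mathcal A|^3\ln(|\mathcal F|/\delta)}{\epsilon(1-2\eta)^2}\right)$$
episodes. Here $H$ is the horizon, $\mathcal A$ the action set, $\mathcal F$ a class of inverse dynamics models, and $\eta$ the perturbation level. We prove this theorem with one elementary lemma and a union bound, without using a generalization theorem or the performance difference lemma. The proof gives the stated factor $H^3$, where the original argument gives $H^4$. It also shows that $|\mathcal A|^3$ can be replaced by $|\mathcal A|$.

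## 1 Introduction

A robot that has a map should not need to explore a whole building. It can plan a route in advance and then keep track of its position by working out, from consecutive camera images, which move it has just made. Its wheels sometimes slip, however, and it does not know at first how to read the images. How much experience does it need?

Liu, Misra, Dudík and Schapire [9] showed that the amount need not depend on the size of the building. Their algorithm, TASID, fits one model per time step by maximum likelihood. Each model names the move that took place, and the robot replays these moves on the map.

In this paper, we give a short proof of their guarantee. Instead of bounding the estimation error of each fitted model, we fix a sequence of models and ask how likely TASID is to return it. The answer is exponentially small in the expected number of moves that the sequence misreads in an episode. A sequence with poor value must misread moves often, so a union bound over sequences finishes the proof.

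Sections 3 and 4 state the setting, the algorithm and the theorem. The whole sample complexity argument is in Appendix B, and it relies on no result from the literature.

## 2 Related Work

**Transfer from an abstract simulator.** The setting, algorithm and theorem are due to Liu et al. [9], whose proof is the only earlier one we know. We refer throughout to their arXiv version. That proof has five stages:

1. Identify the maximizer of the expected log-likelihood.
2. Import a total variation bound for maximum likelihood [1, Theorem 21].
3. Convert it to a classification error by a margin argument.
4. Change measure from uniform actions to the learned policy.
5. Count wrong actions and apply the performance difference lemma [8].

The last stage charges one decoding error to as many as $H$ later actions, each at cost $H$. The result is a bound with $H^4$, and a footnote in their appendix withdraws the $H^3$ of their main text. In addition, making the imported bound hold at all steps by a union bound puts a factor $H$ inside the logarithm. Our proof incurs neither loss.

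We keep two of their observations: correctly read moves determine the latent state, and correct moves are separated from incorrect ones by the gap between $1-\eta$ and $\eta$.

**Likelihood ratios and finite classes.** Bounding the chance of selecting each bad hypothesis and then summing is the Occam's razor argument [4], adapted to noisy labels in [2]. Applying Markov's inequality to the square root of a likelihood ratio is also classical. It underlies the standard analyses of maximum likelihood [11, 12], including the bound imported by [9]. What we add is a direct comparison of this ratio with the decoding error under any action (Lemma 3). We then multiply the resulting probabilities across rounds before taking the union bound.

**Imitation learning.** Charging an episode once, at its first departure from a reference policy, is familiar from Ross and Bagnell [10]. Foster, Block and Misra [6] analyze log-loss behavior cloning at the level of whole trajectories, which is close in spirit to our treatment of whole model sequences. Their data are expert demonstrations, whereas TASID collects its own data adaptively.

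**Robust planning.** The planning stage of TASID is an instance of robust dynamic programming [3, 7]. For completeness, Appendix A verifies it by a condensed form of the induction in [9]. We claim no novelty there.

## 3 Problem Setting

We use the model of [9]. Let $[n]=\{1,\dots,n\}$, and let $\Delta(S)$ denote the distributions on $S$. All maps are measurable, and ties between actions are broken by a fixed rule.

### 3.1 Target environment

The target is a block MDP [5]. Its latent MDP $M^\star$ has a finite state set $\mathcal S$, a finite action set $\mathcal A$, horizon $H$, start state $s_1=s_{\rm init}$, transitions $T_h^\star(s'\mid s,a)$ and rewards $R_h^\star(s,a)\in[0,1]$.

At step $h$ the agent sees an observation $x_h\sim q^\star(\cdot\mid s_h)$ from a possibly infinite space $\mathcal X$, but it does not see $s_h$. Different states emit into disjoint subsets of $\mathcal X$, so $s_h=\phi^\star(x_h)$ for an unknown decoder $\phi^\star$. We write $\mathbf T_h^\star(\cdot\mid x,a)$ for the law of $x_{h+1}$ given $x_h=x$ and $a_h=a$.

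A *practicable policy* $\pi$ chooses $a_h=\pi_h(x_{1:h})$ from the observations so far. Its value $V^\pi$ is its expected total reward in the target environment.

### 3.2 Abstract simulator

The *abstract simulator* $M^\circ$ is an MDP with the same states, actions, start state and horizon as $M^\star$, and with rewards $R_h^\circ$.

**Assumption 1.** The simulator is deterministic. We write $\tau_h(s,a)$ for the state that follows $s$ under action $a$ at step $h$.

An *$\eta$-perturbation* of $M^\circ$ is specified by distributions $\xi_h(\cdot\mid s,a)\in\Delta(\mathcal A)$ with $\xi_h(a\mid s,a)\ge1-\eta$. Its transitions and rewards are
$$T_h(s'\mid s,a)=\sum_{b:\,\tau_h(s,b)=s'}\xi_h(b\mid s,a),\qquad R_h(s,a)=\sum_b\xi_h(b\mid s,a)R_h^\circ(s,b).$$

**Assumption 2.** $M^\star$ is an $\eta$-perturbation of $M^\circ$, where $0\le\eta<1/2$.

It follows that $T_h^\star(\cdot\mid s,a)$ is supported on the set $\tau_h(s,\mathcal A)=\{\tau_h(s,b):b\in\mathcal A\}$, and that
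$$T_h^\star(s'\mid s,a)\ge1-\eta\ \text{ if }\ \tau_h(s,a)=s',\qquad T_h^\star(s'\mid s,a)\le\eta\ \text{ otherwise.}\tag{1}$$

An *abstract policy* is a map $[H]\times\mathcal S\to\mathcal A$. It is *robust* if, among abstract policies, it maximizes the worst-case value over all $\eta$-perturbations of $M^\circ$.

### 3.3 The learning setting

The learner knows $M^\circ$ and $\eta$, and it can run episodes in the target environment. Its benchmark is the policy $\rho\circ\phi^\star$, which plays $\rho_h(s_h)$ at each step. Here $\rho$ is the robust policy computed in Section 4.1.

The learner can also maximize likelihood over a finite class $\mathcal F$ of *inverse dynamics models* $f:\mathcal X^2\to\Delta(\mathcal A)$.

**Assumption 3 (Realizability).** For each $h$, some $f_h^\star\in\mathcal F$ satisfies
$$f_h^\star(a\mid x,x')=\frac{T_h^\star(\phi^\star(x')\mid\phi^\star(x),a)}{\sum_bT_h^\star(\phi^\star(x')\mid\phi^\star(x),b)}$$
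whenever $(x,x')$ is a possible value of $(x_h,x_{h+1})$.

This is the realizability assumption of [9], with the common emission factor cancelled from the ratio.

## 4 Main Algorithm and Its Guarantee

Both algorithms in this section are from [9]. The proofs are in the appendices.

### 4.1 Robust dynamic programming

> **Algorithm 1.** Set $\tilde V_{H+1}=0$. For $h=H,\dots,1$ and all $s,a$, set
> $$\tilde Q_h(s,a)=R_h^\circ(s,a)+\tilde V_{h+1}(\tau_h(s,a)),$$
> $$\tilde V_h(s)=(1-\eta)\max_a\tilde Q_h(s,a)+\eta\min_a\tilde Q_h(s,a).$$
> Return the policy $\rho_h(s)=\arg\max_a\tilde Q_h(s,a)$.

**Theorem 1.** The policy $\rho$ returned by Algorithm 1 is robust.

### 4.2 Learning a decoder

A model $f$ reads a pair of observations as the action $\alpha_f(x,x')=\arg\max_af(a\mid x,x')$. A sequence $\mathbf f=(f_1,\dots,f_{H-1})\in\mathcal F^{H-1}$ defines a practicable policy $\pi^{\mathbf f}$, which replays these actions in the simulator:
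$$\hat s_1=s_{\rm init},\qquad\hat s_{h+1}=\tau_h\bigl(\hat s_h,\alpha_{f_h}(x_h,x_{h+1})\bigr),\qquad\pi_h^{\mathbf f}(x_{1:h})=\rho_h(\hat s_h).\tag{2}$$
The action at step $h$ uses only $f_1,\dots,f_{h-1}$, so the models can be learned in order.

> **Algorithm 2 (TASID), with batch size $n_D$.** Compute $\rho$ by Algorithm 1. Then, in round $h=1,\dots,H-1$:
>
> 1. Run $n_D$ fresh episodes. In each, choose the first $h-1$ actions by (2) with the models already learned, choose $a_h$ uniformly at random, and record $(x_h,a_h,x_{h+1})$.
> 2. Let $\hat f_h$ be any maximizer over $f\in\mathcal F$ of the product of $f(a_h\mid x_h,x_{h+1})$ over these $n_D$ records.
>
> Return $\pi=\pi^{\hat{\mathbf f}}$, where $\hat{\mathbf f}=(\hat f_1,\dots,\hat f_{H-1})$.

The algorithm uses $(H-1)n_D$ episodes. Liu et al. take
$$n_D=\frac{8H^2|\mathcal A|^3\ln(|\mathcal F|/\delta)}{\epsilon(1-2\eta)^2}.\tag{3}$$
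We round batch sizes up. This costs at most a factor of two, except when $\epsilon\ge H$ or $|\mathcal F|=1$, and in those cases no data are needed.

### 4.3 Sample complexity of TASID

**Theorem 2.** Suppose Assumptions 1–3 hold, and let $\epsilon>0$ and $\delta\in(0,1)$. If
$$n_D\ \ge\ \frac{8H|\mathcal A|\bigl(H\ln|\mathcal F|+\ln(1/\delta)\bigr)}{\epsilon(1-2\eta)^2},\tag{4}$$
then with probability at least $1-\delta$ the policy $\pi$ returned by TASID satisfies
$$V^\pi\ge V^{\rho\circ\phi^\star}-\epsilon.$$

The batch size (3) satisfies (4). Theorem 2 therefore gives the main theorem of [9] as stated there, with the factor $H^3$ and with no change to the algorithm or its constants. Condition (4) still holds if $|\mathcal A|^3$ in (3) is replaced by $|\mathcal A|$, so
$$O\!\left(\frac{H^3|\mathcal A|\ln(|\mathcal F|/\delta)}{\epsilon(1-2\eta)^2}\right)$$
episodes are enough.

### 4.4 Extensions

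The appendix of [9] also allows the target to start outside $s_{\rm init}$ with probability $\epsilon_0$, at an additional loss of $H\epsilon_0$. Our proof gives the same conclusion under (4), as noted at the end of Appendix B. The proof never uses the robustness of $\rho$, so any fixed abstract policy can take its place in both the algorithm and the benchmark.

## 5 Conclusion and Future Work

The guarantee for TASID follows from an Occam's razor argument applied to whole sequences of inverse dynamics models. This argument establishes the cubic dependence on the horizon stated in [9] and makes the dependence on the number of actions linear. We have not proved a lower bound. It would be interesting to know whether reusing episodes across rounds can reduce the dependence on the horizon.

## References

[1] A. Agarwal, S. Kakade, A. Krishnamurthy and W. Sun. FLAMBE: Structural complexity and representation learning of low rank MDPs. *NeurIPS*, 2020.

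[2] D. Angluin and P. Laird. Learning from noisy examples. *Machine Learning* 2, 1988.

[3] J. A. Bagnell, A. Y. Ng and J. Schneider. Solving uncertain Markov decision processes. Technical report, Carnegie Mellon University, 2001.

[4] A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth. Occam's razor. *Information Processing Letters* 24, 1987.

[5] S. S. Du, A. Krishnamurthy, N. Jiang, A. Agarwal, M. Dudík and J. Langford. Provably efficient RL with rich observations via latent state decoding. *ICML*, 2019.

[6] D. J. Foster, A. Block and D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. arXiv:2407.15007, 2024.

[7] G. N. Iyengar. Robust dynamic programming. *Mathematics of Operations Research* 30, 2005.

[8] S. M. Kakade. *On the Sample Complexity of Reinforcement Learning*. PhD thesis, University College London, 2003.

[9] Y. Liu, D. Misra, M. Dudík and R. E. Schapire. Provably sample-efficient RL with side information about latent dynamics. *NeurIPS*, 2022. arXiv:2205.14237.

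[10] S. Ross and J. A. Bagnell. Efficient reductions for imitation learning. *AISTATS*, 2010.

[11] W. H. Wong and X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Annals of Statistics* 23, 1995.

[12] T. Zhang. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics* 34, 2006.

## Appendix A: Proof for Algorithm 1

*Proof of Theorem 1.* For an abstract policy $\psi$ and a perturbation $\xi$, the values-to-go satisfy $V_{H+1}=0$ and
$$V_h(s)=\sum_b\xi_h(b\mid s,\psi_h(s))\bigl[R_h^\circ(s,b)+V_{h+1}(\tau_h(s,b))\bigr].$$

First take $\psi=\rho$ and any $\xi$. If $V_{h+1}\ge\tilde V_{h+1}$, then $V_h(s)$ is at least an average of $\tilde Q_h(s,\cdot)$ that puts weight at least $1-\eta$ on the maximum. Hence $V_h\ge\tilde V_h$.

Next take any $\psi$. Let $\xi$ keep the action with probability $1-\eta$ and otherwise substitute a minimizer of $\tilde Q_h(s,\cdot)$. If $V_{h+1}\le\tilde V_{h+1}$, then
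$$V_h(s)\le(1-\eta)\tilde Q_h(s,\psi_h(s))+\eta\min_a\tilde Q_h(s,a)\le\tilde V_h(s).$$

By backward induction, the worst-case value of $\rho$ is at least $\tilde V_1(s_{\rm init})$, and that of every $\psi$ is at most $\tilde V_1(s_{\rm init})$. ∎

## Appendix B: Proofs for Algorithm 2

Say that a model $f$ *misreads* the pair $(x,x')$ at step $h$ if
$$\tau_h\bigl(\phi^\star(x),\alpha_f(x,x')\bigr)\ne\phi^\star(x').$$
Set $\gamma=(1-2\eta)^2/(8|\mathcal A|)$. We first show that misreading costs likelihood, and then take the union bound.

### B.1 A one-step inequality

**Lemma 3.** Fix a step $h$, an observation $x$ that is possible at that step, and a model $f\in\mathcal F$. Let $B$ be the set of $x'$ such that $f$ misreads $(x,x')$ at step $h$. If $a$ is uniform on $\mathcal A$ and $x'\sim\mathbf T_h^\star(\cdot\mid x,a)$, then for every action $c$,
$$\mathrm E\sqrt{\frac{f(a\mid x,x')}{f_h^\star(a\mid x,x')}}\ \le\ 1-\gamma\,\mathbf T_h^\star(B\mid x,c).$$

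*Proof.* Let $s=\phi^\star(x)$, and define the finite measure $\nu=\sum_{s'\in\tau_h(s,\mathcal A)}q^\star(\cdot\mid s')$. For each action $a$, put
$$t_a(x')=T_h^\star(\phi^\star(x')\mid s,a),\qquad u_a(x')=f(a\mid x,x')\sum_{a'}t_{a'}(x').$$
Since states emit into disjoint sets, $t_a$ is the density of $\mathbf T_h^\star(\cdot\mid x,a)$ with respect to $\nu$. The function $\sum_au_a=\sum_at_a$ therefore has integral $|\mathcal A|$. By Assumption 3, the ratio in the lemma is almost surely $u_a/t_a$. So the expectation equals
$$\frac1{|\mathcal A|}\int\sum_a\sqrt{t_au_a}\,d\nu\ =\ 1-\frac1{2|\mathcal A|}\int\sum_a\bigl(\sqrt{t_a}-\sqrt{u_a}\bigr)^2d\nu.\tag{5}$$

For $\nu$-almost every $x'\in B$, some action $g$ has $\tau_h(s,g)=\phi^\star(x')$, while the action $b=\alpha_f(x,x')$ does not. By (1), $t_g\ge1-\eta$ and $t_b\le\eta$. Also $u_b\ge u_g$, because $b$ maximizes $f(\cdot\mid x,x')$. Thus
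$$\bigl(\sqrt{t_g}-\sqrt{u_g}\bigr)+\bigl(\sqrt{u_b}-\sqrt{t_b}\bigr)\ \ge\ \sqrt{1-\eta}-\sqrt\eta\ =\ \frac{1-2\eta}{\sqrt{1-\eta}+\sqrt\eta}\ \ge\ \frac{1-2\eta}{\sqrt2}.$$
Since $y^2+z^2\ge(y+z)^2/2$, the terms $g$ and $b$ contribute at least $(1-2\eta)^2/4$ to the sum of squares in (5). Hence (5) is at most $1-\gamma\,\nu(B)$. Finally, $t_c\le1$ gives $\nu(B)\ge\int_Bt_c\,d\nu=\mathbf T_h^\star(B\mid x,c)$. ∎

### B.2 Analysis of the sample complexity

*Proof of Theorem 2.* Fix a sequence $\mathbf f\in\mathcal F^{H-1}$. Let $e_h(\mathbf f)$ be the probability that $f_h$ misreads $(x_h,x_{h+1})$ at step $h$ of an episode of $\pi^{\mathbf f}$, and let $e(\mathbf f)=\sum_{h<H}e_h(\mathbf f)$. These numbers do not depend on the training data.

**The value of $\pi^{\mathbf f}$.** Couple an episode of $\pi^{\mathbf f}$ with an episode of $\rho\circ\phi^\star$ so that they coincide for as long as their actions do. If nothing is misread in the first episode, then induction on (2) gives $\hat s_h=s_h$ for all $h$, and the two episodes are identical. Otherwise, which has probability at most $e(\mathbf f)$, their total rewards differ by at most $H$. Hence
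$$V^{\rho\circ\phi^\star}-V^{\pi^{\mathbf f}}\le H\,e(\mathbf f).\tag{6}$$

**The probability of returning $\mathbf f$.** Condition on the first $h-1$ rounds having selected $f_1,\dots,f_{h-1}$. The records $(x^{(i)},a^{(i)},x'^{(i)})$ of round $h$ are then i.i.d., and their episodes follow $\pi^{\mathbf f}$ until $x_h$ is observed. Put
$$L_i=\sqrt{\frac{f_h(a^{(i)}\mid x^{(i)},x'^{(i)})}{f_h^\star(a^{(i)}\mid x^{(i)},x'^{(i)})}},$$
where the denominator is almost surely positive. Apply Lemma 3 with $f=f_h$, $x=x_h$ and $c=\pi_h^{\mathbf f}(x_{1:h})$, and average over the history $x_{1:h}$. This gives $\mathrm E L_i\le1-\gamma e_h(\mathbf f)$.

Since $f_h^\star\in\mathcal F$, round $h$ can select $f_h$ only if $\prod_iL_i\ge1$. By Markov's inequality and independence, this has conditional probability at most
$$\bigl(1-\gamma e_h(\mathbf f)\bigr)^{n_D}\le\exp\bigl(-\gamma n_De_h(\mathbf f)\bigr).$$
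Multiplying over the rounds, we obtain
$$\Pr\bigl[\hat{\mathbf f}=\mathbf f\bigr]\le\exp\bigl(-\gamma n_De(\mathbf f)\bigr).\tag{7}$$
If one of the conditioning events has probability zero, then (7) holds trivially.

**The union bound.** Sum (7) over the sequences with $e(\mathbf f)>\epsilon/H$. Condition (4) says that $\gamma n_D\epsilon/H\ge H\ln|\mathcal F|+\ln(1/\delta)$, so
$$\Pr\bigl[e(\hat{\mathbf f})>\epsilon/H\bigr]\le|\mathcal F|^{H-1}\exp(-\gamma n_D\epsilon/H)\le\delta.$$
Outside this event, (6) gives $V^\pi\ge V^{\rho\circ\phi^\star}-\epsilon$. ∎

**Remark (random start state).** Suppose $s_1\ne s_{\rm init}$ with probability $\epsilon_0$. The coupled episodes are still identical when $s_1=s_{\rm init}$ and nothing is misread, so the right side of (6) becomes $H(e(\mathbf f)+\epsilon_0)$. Lemma 3 and (7) hold for any start distribution. Under (4), we conclude that $V^\pi\ge V^{\rho\circ\phi^\star}-\epsilon-H\epsilon_0$ with probability at least $1-\delta$.
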